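\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\RCA}[1]{\ensuremath{\mathrm{RCA}_{#1}}}
\newcommand{\hsriq}{\textit{Horn-}\ensuremath{\mathcal{SRIQ}}}
\newcommand{\halchiq}{\textit{Horn-}\ensuremath{\mathcal{ALCHIQ}}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Close}{\mathsf{close}}
\newcommand{\Test}{\mathsf{test}}
\newcommand{\Skip}{\mathsf{skip}}
\newcommand{\Set}{\mathsf{set}}
\newcommand{\Get}{\mathsf{get}}
\newcommand{\Sim}{\mathit{Sim}}
\newcommand{\tp}{\mathit{tp}}

\begin{document}

\title{Restricted Chase Acyclicity with an Unbounded Parameter Is Undecidable for \halchiq{}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Restricted chase acyclicity is a hierarchy $\RCA{1}\subseteq\RCA{2}\subseteq\dots$ of decidable conditions, each of which guarantees that the restricted chase of a \hsriq{} TBox terminates. In this paper, we show that it is undecidable whether a TBox belongs to some level of this hierarchy. Hence, no computable function bounds the least level at which a TBox is accepted. Both results hold without role composition, and even for TBoxes whose restricted chase terminates on every ABox without producing a term of depth greater than two. If number restrictions are excluded, the problem is decidable.
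\end{abstract}

\section{Introduction}

Queries over a Horn Description Logic (DL) ontology can be answered by materializing its consequences with the \emph{chase}, provided that this procedure stops. \emph{Acyclicity notions} certify that it stops on every ABox. Carral, Feier and Hitzler \cite{CFH} introduced such a notion for the restricted chase over \hsriq{}, called \emph{restricted chase acyclicity}. Their test computes a set of facts $\V_\T$ designed to over-approximate every chase of the TBox $\T$. It declares $\T$ to be \RCA{n} if no function symbol occurs more than $n$ times in a term of $\V_\T$.

A larger $n$ gives a more general test, so one would like to know when to stop increasing it. The evidence in \cite{CFH} is encouraging. The levels \RCA{2} and \RCA{3} agree on all 312 ontologies examined there. Moreover, a value of $n$ linear in $|\T|$ suffices for every TBox that satisfies $\mathrm{MFA}^\cup$, a variant of model-faithful acyclicity \cite{MFA}. Since all function symbols are unary, one might expect a pumping argument to give a bound for all TBoxes. The hierarchy could then be replaced by a single optimal test.

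Our main result is that no such bound can be computed. Given a Turing machine $M$, we construct a \halchiq{} TBox that is \RCA{n} for some $n$ if and only if $M$ halts (Theorem~\ref{thm:main}). The actual restricted chase of this TBox always terminates, with terms of depth at most two. The undecidability is thus produced by the approximation itself. It also depends on equality: without number restrictions, the question is decidable (Proposition~\ref{prop:sri}).

Work following \cite{CFH} has introduced restricted acyclicity notions for disjunctive rules \cite{CDK}, another parameterized hierarchy \cite{KZY}, and a notion that treats equality directly \cite{CU}. We know of no published lower bound on the parameter of \RCA{n}. Chase termination is undecidable for arbitrary existential rules \cite{GM,CGLT}, and even within a specially designed class with decidable query entailment \cite{LM}. These results concern rules beyond DL axioms, and they concern termination itself, which always holds for our TBoxes. For guarded rules without equality, termination is decidable for the Skolem chase \cite{CGP} and, with single-atom heads, for the restricted chase \cite{GMP}.

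Our proof builds on two known ideas. The first is the folding of graphs due to Stallings \cite{Sta}, which describes how number restrictions act on the path that generates a term. The second is self-simulation, as used for tilings by Durand, Romashchenko and Shen \cite{DRS} following G\'acs \cite{Gac}. We need it because, as in Hooper's immortality problem \cite{Hoo}, we cannot prescribe how a computation starts. The main new step is a simulation that works with the limited means available: a tree-shaped memory in which nothing is erased, and tests that can only confirm the absence of a mark.

Sections~\ref{sec:prelim} and~\ref{sec:rca} fix notation and recall \RCA{n}. Section~\ref{sec:walkers} introduces a machine model, which Section~\ref{sec:sim} shows to have an undecidable boundedness problem. Section~\ref{sec:main} transfers this result to TBoxes, and Section~\ref{sec:concl} concludes.

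\section{Preliminaries}\label{sec:prelim}

\subsubsection{Description Logics}
As in \cite{CFH}, a \hsriq{} TBox is a finite set of axioms of the forms
\begin{gather*}
A_1\sqcap\dots\sqcap A_n\sqsubseteq B,\qquad A\sqsubseteq\forall R.B,\qquad A\sqsubseteq{\leq}1\,R.B,\qquad A\sqsubseteq\exists R.B,\\
S\sqsubseteq R,\qquad S^-\sqsubseteq R,\qquad S\circ V\sqsubseteq R
\end{gather*}
over concept and role names, subject to the usual regularity and simplicity conditions \cite{HKS}. It is in \halchiq{} if the last form does not occur. We identify axioms with the corresponding first-order rules. Each \emph{existential axiom} $A\sqsubseteq\exists R.B$ has its own unary function symbol $f$, and applying it to a fact $A(t)$ yields $R(t,f(t))$ and $B(f(t))$. The \emph{depth} of a term is its number of function symbols. A term is \emph{$n$-cyclic} if some function symbol occurs in it more than $n$ times.

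\subsubsection{The Restricted Chase}
We use the chase of \cite{CFH}. Number restrictions are enforced by replacing equated terms with a representative of least depth. Existential axioms are applied only when all other axioms hold. They are then applied simultaneously to all terms that lack a suitable successor.

Replacement can be understood as acting on the arguments of facts only, as in \cite{CU}, or as acting also inside terms, with equality closed under congruence. Our proofs cover both readings.

\subsubsection{Free Groups}
We write $F(X)$ for the free group on a set $X$ of generators. A \emph{folded graph} is a directed graph with edges labelled by generators in which every vertex has at most one outgoing and at most one incoming edge with each label. Words are read along edges, with $x^{-1}$ traversing an $x$-edge backwards.

\section{Restricted Chase Acyclicity}\label{sec:rca}

The definitions in this section are those of \cite[Section 5]{CFH}.

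\begin{definition}
Let $\T$ be a TBox. For a constant $c$, let $\I(c)=\emptyset$. If $f$ is the function symbol of $A\sqsubseteq\exists R.B$, let
\[\I(f(s))=\{A(s),R(s,f(s)),B(f(s))\}\cup\I(s).\]
The program $\U(\T,s)$ consists of $\I(s)$ and the non-existential axioms of $\T$. The term $f(s)$ is \emph{restricted} if, in the chase of $\U(\T,s)$, the final representative of $s$ has an $R$-successor in $B$.
\end{definition}

We use this definition through two observations.
\begin{description}
\item[(R1)] Regard terms as individual names, without the unique name assumption. If $s$ has an $R$-successor in $B$ in every model of $\U(\T,s)$, then $f(s)$ is restricted. Indeed, the last stage of the chase is such a model.
\item[(R2)] If $s$ has no such successor in some model of $\U(\T,s)$ that interprets function symbols as functions, then $f(s)$ is not restricted. Indeed, all facts and equalities derived by the chase hold in this model.
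\end{description}

\begin{definition}
The set $\V_\T$ is the least set that contains all facts over the predicates of $\T$ and the constant $\star$, and is closed under the following rules.
\begin{itemize}
\item[$\forall$:] Apply an axiom that is neither existential nor a number restriction.
\item[$\exists$:] Apply an existential axiom, provided that the term it introduces is not restricted.
\item[$\approx$:] If a number restriction equates $t$ and $u$, add $\Eq(t,u)$ and $\Eq(u,t)$.
\item[$\Eq$:] Given $\Eq(t,u)$, where $t$ is no deeper than $u$, and a fact over another predicate with $u$ as an argument, add a copy of this fact with $u$ replaced by $t$.
\end{itemize}
The TBox $\T$ is \RCA{n} if $\V_\T$ contains no $n$-cyclic term.
\end{definition}

Only finitely many terms are not $n$-cyclic. Hence, given $\T$ and $n$, one can decide whether $\T$ is \RCA{n}. For the same reason, $\T$ is \RCA{n} for some $n$ if and only if $\V_\T$ is finite.

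\section{Walkers}\label{sec:walkers}

A walker is a finite automaton that moves in the Cayley graph of a free group. It may turn the $r$-edge at its position into a loop, after which the graph is folded. It may also check that its position has not been closed in this way.

\begin{definition}
Let $X$ be a finite set of generators with a distinguished element $r$. The \emph{instructions} are the \emph{moves} $x$ and $x^{-1}$ for $x\in X$, together with $\Close$, $\Test$ and $\Skip$. A \emph{walker} over $X$ is a finite directed graph in which every vertex, or \emph{state}, carries an instruction and a \emph{colour}.

Consider a path $q_1\dots q_T$, whose \emph{length} is $T$. Its \emph{positions} are given by $g_0=1$, by $g_t=g_{t-1}x$ if $q_t$ carries the move $x$, and by $g_t=g_{t-1}$ otherwise. Let
\[H_t=\langle\, g_s r g_s^{-1} \mid s\leq t,\ q_s\text{ is a }\Close\,\rangle\leq F(X),\]
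and write $g\equiv_t g'$ if $H_tg=H_tg'$. The path is a \emph{run} if there are no $s<t$ such that $q_s$ is a $\Close$, $q_t$ is a $\Test$ and $g_s\equiv_t g_t$. A walker is \emph{bounded} if the lengths of its runs are bounded.
\end{definition}

There are no initial states. Choosing another $g_0$ translates all positions and conjugates all subgroups, so it does not change which paths are runs. Every contiguous subpath of a run is a run, since omitting a prefix only makes the subgroups smaller.

\begin{example}\label{ex:remote}
Consider a path with the instructions
\[a,\ r,\ a^{-1},\ \Close,\ a,\ r^{-1},\ \Skip,\ a^{-1},\ \Test.\]
It closes at $ara^{-1}$ and tests at $1$, and it is a run. If $\Skip$ is replaced by $\Close$, then $ara^{-1}$ enters the subgroup and the test fails. Thus, a walker can prepare an operation behind an $r$-edge and put it into effect later by closing that edge.
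\end{example}

Colours play no role in the definition of a run. They serve to single out paths that are easy to simulate.

\begin{definition}
A path is \emph{neat} if it satisfies the following conditions.
\begin{description}
\item[(N1)] If $s\leq t$ and both $q_s$ and $q_t$ are tests, then $g_sr\not\equiv_t g_t$.
\item[(N2)] If $s<t$ and $q_s$ and $q_t$ have the same colour, then $g_s\not\equiv_t g_t$.
\end{description}
\end{definition}

Every neat path is a run: if $g_s\equiv_t g_t$ for a $\Close$ at time $s$ and a later $\Test$ at time $t$, then $g_tr\equiv_t g_sr\equiv_t g_s\equiv_t g_t$, contrary to (N1).

A \emph{trace} of $q_1\dots q_t$ in a folded graph is a sequence of vertices $v_0,\dots,v_t$ that follows the moves, stays in place on all other instructions, and is at a vertex with an $r$-loop at every $\Close$. The next lemma is a standard property of folded graphs \cite{Sta}.

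\begin{lemma}\label{lem:trace}
Let $v_0,\dots,v_t$ be a trace and let $s\leq t$. If $g_s\equiv_t g_t$, then $v_s=v_t$. If $g_sr\equiv_t g_t$, then there is an $r$-edge from $v_s$ to $v_t$.
\end{lemma}
\begin{proof}
Say that a group element \emph{leads} from $v$ to $v'$ if some word representing it can be read from $v$ to $v'$. As the graph is folded, its reduced word can then be read from $v$ to $v'$ as well. Each $g_s$ leads from $v_0$ to $v_s$. Each generator of $H_t$, and hence each element of $H_t$, leads from $v_0$ to $v_0$. If $g_sy=\kappa g_t$ with $\kappa\in H_t$ and $y\in\{1,r\}$, then $y=g_s^{-1}\kappa g_t$ leads from $v_s$ to $v_t$. \qed
\end{proof}

\section{Self-Simulation}\label{sec:sim}

In this section we simulate a walker by one that can be much smaller. We then apply the simulation to itself.

\subsection{Simulating a Walker}

A \emph{coded walker} with parameters $(\ell,m)$, where $\ell\geq m+4$, is a walker $W$ over $\{a,b,r\}$ with state set $\{0,1\}^\ell$. The first four bits of a state determine its instruction, by a fixed surjection onto the nine instructions. The next $m$ bits are its colour. These $m+4$ bits form the \emph{header} of the state.

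Let $\Phi$ be a formula in conjunctive normal form (CNF) with $N\geq2\ell$ variables and $N$ non-empty clauses. We write $(i,\beta)$ for the literal stating that variable $i$ has the value $\beta\in\{0,1\}$. The formula \emph{describes} $W$ if $(q,q')$ is an edge exactly when the assignment $qq'$ to the first $2\ell$ variables extends to a satisfying assignment. We fix such $W$ and $\Phi$ in this subsection.

The simulating walker $W^+$ uses $a,b,r$ and a set $Y$ of new generators: $\alpha_c$ for each colour $c$ of $W$, $d_{i,\beta}$ for each literal, and $h,e,z$. It stores and checks bits with the sequences
\[\Set(i,\beta)=d_{i,1-\beta},\ \Close,\ d_{i,1-\beta}^{-1}
\qquad\text{and}\qquad
\Get(i,\beta)=d_{i,\beta},\ \Test,\ d_{i,\beta}^{-1}.\]
In a run, $\Set(i,\beta)$ cannot be followed at any later time by $\Get(i,1-\beta)$ at the same position.

Intuitively, $W^+$ writes the state $q_t$ at the \emph{site} $g_t\alpha_{c_t}$, where $c_t$ is the colour of $q_t$. On a neat path, this site has not been used before. To check a transition, $W^+$ must shuttle between two sites through a region that it may have visited often. It therefore works in a fresh copy of this region, reached through an $r$-edge. It closes that edge from a distance, as in Example~\ref{ex:remote}, and so never enters the old region. This is why the number of its colours does not depend on $m$.

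\begin{definition}\label{def:block}
Let $c$ be a colour of $W$, and let $\eta$ be a header with instruction $\iota$ and colour $c'$. Let $x=\iota$ if $\iota$ is a move, and $x=\Skip$ otherwise. Define the instruction sequences
\[\pi=\alpha_c^{-1}\,x\,\alpha_{c'}\qquad\text{and}\qquad\omega=h\,r\,h^{-1}\,\pi.\]
We invert such sequences like words, with $\Skip^{-1}=\Skip$, and also read them as group elements, with $\Skip=1$. Let $[\iota_1:\iota_2]$ stand for $\iota_2$ if $\iota=\iota_1$, and for $\Skip$ otherwise. The \emph{block} $(c,\eta)$ is the following non-deterministic program.
\begin{enumerate}
\item $\Skip$.
\item For $i=1,\dots,\ell$: choose a bit $\beta$, which must be the $i$-th bit of $\eta$ if $i\leq m+4$, and execute $\Set(\ell+i,\beta)$, $\omega$, $\Set(i,\beta)$, $\omega^{-1}$.
\item For $i=2\ell+1,\dots,N$: choose a bit $\beta$ and execute $\Set(i,\beta)$.
\item For each clause of $\Phi$: choose one of its literals $(i,\beta)$ and execute $\Get(i,\beta)$.
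\item $h\,r\,h^{-1}\alpha_c^{-1}x$, $[\Close:\Close]$, $r\,\alpha_{c'}z$, $[\Test:\Close]$, $z^{-1}\alpha_{c'}^{-1}r^{-1}$, $\alpha_{c'}$.
\item $e\,r\,e^{-1}\pi^{-1}h$, $\Close$, $h^{-1}\pi\,e\,r^{-1}$.
\item $\Close$, $e^{-1}z$, $[\Test:\Test]$, $z^{-1}$.
\end{enumerate}
All executions of all blocks have the same length $\Lambda=O(N)$. A state of $W^+$ consists of $c$, $\eta$, an index $j\in\{1,\dots,\Lambda\}$ and the choice made in the current loop iteration, if any. It carries the $j$-th instruction of the block and has colour $j$. Edges follow the program, and lead from the last state of $(c,\eta)$ to the first state of every block $(c',\eta')$.
\end{definition}

A block that starts at position $p$ returns to $p$ after each loop iteration. It is at $p\omega$ after Step~5, at $p\omega e$ after Step~6, and at $p\omega$ after Step~7.

\begin{lemma}\label{lem:sound}
If $W$ is bounded, then so is $W^+$.
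\end{lemma}
\begin{proof}
It suffices to turn a run of $W^+$ made of $T$ complete blocks into a run of $W$ of length $T$. Let $q_t$ be the string of bits chosen in Step~2 of block $t$, and let $c_t$ be its colour. Let $c_0$ be the first parameter of block $1$. We start the run of $W^+$ at $p_0=\alpha_{c_0}$, and write $p_t$ and $H_t^+$ for its position and subgroup after block $t$.

Let $t\geq2$. At position $p_{t-1}$, block $t-1$ sets the first $\ell$ variables to $q_{t-1}$. At the same position, block $t$ sets the next $\ell$ variables to $q_t$, and then sets all remaining variables. Every literal chosen in Step~4 must be true under this assignment. Hence, $q_1\dots q_T$ is a path of $W$. Let $g_t$ and $H_t$ be its positions and subgroups.

We show by induction that $H_t\leq H_t^+$ and that $p_t=\kappa_tg_t\alpha_{c_t}$ for some $\kappa_t\in H_t^+$. This is clear for $t=0$. For block $t$, put
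\[\rho=(p_{t-1}h)\,r\,(p_{t-1}h)^{-1}\qquad\text{and}\qquad\gamma=(p_te)\,r\,(p_te)^{-1}.\]
Then $p_t=\rho\,p_{t-1}\pi=\rho\,\kappa_{t-1}g_t\alpha_{c_t}$. Step~6 closes at $\gamma\rho\,p_{t-1}h$, which adds $\gamma\rho\gamma^{-1}$ to the subgroup. Step~7 adds $\gamma$. Thus $\rho\in H_t^+$, and we can take $\kappa_t=\rho\kappa_{t-1}$. If $q_t$ is a $\Close$, then Step~5 closes at $\kappa_tg_t$, so $g_trg_t^{-1}\in H_t^+$. This completes the induction.

Suppose now that $q_t$ is a $\Test$ and that $g_s\equiv_tg_t$ for an earlier $\Close$ $q_s$. Then $H_tg_tr=H_tg_t$, and therefore
\[H_t^+\,\kappa_tg_tr\alpha_{c_t}z=H_t^+\,\kappa_tg_t\alpha_{c_t}z.\]
Step~5 of block $t$ closes at the position on the left. Step~7 tests at the position on the right, when the subgroup is already $H_t^+$. This is impossible in a run. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
If $W$ has a neat path of length $T\geq2$, then $W^+$ has a neat path made of $T-1$ complete blocks.
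\end{lemma}
\begin{proof}
Let $q_1\dots q_T$ be neat, with colours $c_t$, positions $g_t$ and subgroups $H_t$. For $t<T$, choose a satisfying assignment $\nu_t$ that extends $q_tq_{t+1}$. Let $\nu_T$ be any assignment that extends $q_T$. For $t=2,\dots,T$, \emph{block $t$} has as parameters $c_{t-1}$ and the header of $q_t$. In Steps 2, 3 and 4 it chooses, respectively, the bits of $q_t$, the values given by $\nu_{t-1}$, and literals true under $\nu_{t-1}$. We prove that the resulting path is neat by constructing traces for its prefixes.

\smallskip\noindent\emph{A graph for complete blocks.}
For $1\leq u\leq T$, let $\Gamma_u$ have the vertices $(H_ug,y)$, where $g\in F(\{a,b,r\})$ and $y\in F(Y)$. For $x\in\{a,b,r\}$ it has $x$-edges from $(H_ug,1)$ to $(H_ugx,1)$. For $x\in Y$ it has $x$-edges from $(H_ug,y)$ to $(H_ug,yx)$. Write $S_sy$ for the vertex $(H_ug_s,\alpha_{c_s}y)$, and $S_s$ for $S_s1$. By (N2),
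\begin{equation}\label{eq:sites}
S_sy\neq S_uy'\qquad\text{for all }s<u\text{ and }y,y'\in\{1\}\cup Y.
\end{equation}
We add an $r$-loop at each of the following vertices:
\begin{enumerate}
\item[(a)] $S_sh$, $S_se$ and all $S_sd_{i,\beta}$, for $s<u$;
\item[(b)] $S_ue$, and those $S_ud_{i,\beta}$ for which $(i,\beta)$ is false under $\nu_u$;
\item[(c)] $(H_ug_sr,\alpha_{c_s}z)$, for every $\Test$ $q_s$ with $s\leq u$.
\end{enumerate}
These vertices had no $r$-edges, so $\Gamma_u$ is folded.

Blocks $2,\dots,u$ have a trace in $\Gamma_u$ in which block $s$ leads from $S_{s-1}$ to $S_s$. Indeed, $hrh^{-1}$ leads from $S_{s-1}$ to itself, $\pi$ leads from $S_{s-1}$ to $S_s$, and $ere^{-1}$ leads from $S_s$ to itself. The $\Close$ instructions of Steps 2, 3, 6 and 7 occur at vertices listed in (a) or (b). A $\Close$ in Step~5 occurs either at a vertex listed in (c) or, if $q_s$ is a $\Close$, at $(H_ug_s,1)$. In the latter case $H_ug_sr=H_ug_s$, so there is an $r$-loop as well.

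\smallskip\noindent\emph{An extension for an unfinished block.}
By \eqref{eq:sites}, the vertex $S_uh$ has no $r$-edge. Obtain $\Gamma'_u$ from $\Gamma_u$ by attaching five new vertices,
\[S_uh\xrightarrow{\ r\ }n_1\xleftarrow{\ h\ }n_2\xrightarrow{\ e\ }n_3\xrightarrow{\ r\ }n_4\xleftarrow{\ e\ }n_5,\]
with loops at $n_2$ for all generators except $h$ and $e$, and loops at $n_5$ for all generators except $e$. This graph is folded.

If $u<T$, the trace continues in $\Gamma'_u$ through Steps 1--6 of block $u+1$. The sequence $\omega$ leads from $S_u$ to $n_2$. Every $\Set$ executed at $S_u$ agrees with $\nu_u$, so it closes at a vertex listed in (b). All other $\Close$ instructions of Steps 2 and 5 occur at $n_2$. Step~6 closes at $n_5$ and ends at $n_3$.

\smallskip\noindent\emph{Neatness.}
Fix a moment in block $t$, and consider the prefix of the path that ends there. If the moment lies in Steps 1--6, let $u=t-1$ and use the trace in $\Gamma'_u$. If it lies in Step~7, let $u=t$ and use the trace in $\Gamma_u$.

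An earlier moment of the same colour has the same index in some block $s<t$. Its vertex lies in $\Gamma_u$, and so differs from $n_1,\dots,n_5$. If the current vertex is none of these five, then it is $S_uy$ for some $y\in\{1\}\cup Y$. The earlier vertex is then $S_{u-(t-s)}y'$ for some $y'\in\{1\}\cup Y$, and the two differ by \eqref{eq:sites}. Lemma~\ref{lem:trace} gives (N2).

All tests occur at vertices $S_sd_{i,\beta}$ or $S_sz$, and every $r$-edge leaving such a vertex is a loop. By Lemma~\ref{lem:trace}, (N1) follows if a test at the current moment is at a vertex without an $r$-loop. In Step~4, this vertex is $S_ud_{i,\beta}$ for a literal true under $\nu_u$, and it has no loop by \eqref{eq:sites}. In Step~7, it is $S_tz$, and $q_t$ is a $\Test$. A loop there would come from (c), so that $g_sr\equiv_tg_t$ for a $\Test$ $q_s$ with $s\leq t$. This is excluded by (N1) for $q_1\dots q_T$. \qed
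\end{proof}

To iterate the simulation, we must return to three generators. Enumerate the generators of $W^+$ other than $r$ as $x_1,x_2,\dots$, listing first $a,b,h,e,z$, then the $\alpha_c$, and then the $d_{i,\beta}$, both in lexicographic order. Put $\varphi(x_i)=a^iba^{-i}$ and $\varphi(r)=r$. These elements freely generate a subgroup of $F(\{a,b,r\})$, so $\varphi$ is an injective homomorphism.

\begin{definition}
The walker $\Sim(W,\Phi)$ results from $W^+$ by replacing each state with instruction $x_i^{\pm1}$ and colour $j$ by a chain of $2i+1$ states that spells $a^ib^{\pm1}a^{-i}$. The first $i$ of them have colour $(j,0)$, and the others have colour $(j,1)$. Every other state of colour $j$ is kept, as a chain of length one, and receives the colour $(j,1)$.
\end{definition}

\begin{lemma}\label{lem:sim}
\begin{enumerate}
\item[(i)] If $W$ is bounded, then so is $\Sim(W,\Phi)$.
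\item[(ii)] $\Sim(W,\Phi)$ has a neat path of length at least $2$.
\item[(iii)] If $W$ has a neat path of length $T\geq2$, then $\Sim(W,\Phi)$ has one of length at least $2T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expand a path of $W^+$, with positions $g_t$ and subgroups $H_t$, into chains. The $t$-th chain ends at $\varphi(g_t)$, and the subgroup throughout this chain is $\varphi(H_t)$. Hence, the expansion is a run exactly when the path is. Now (i) follows from Lemma~\ref{lem:sound}.

We claim that the expansion is neat if the path is neat and starts at the beginning of a block. Condition (N1) follows from the injectivity of $\varphi$. For (N2), note that the positions of colour $(j,1)$ in the $t$-th chain have the form $\varphi(g_t)a^k$, with distinct exponents $k$. Those of colour $(j,0)$ have the form $\varphi(g_{t-1})a^k$, again with distinct exponents. The exponent sum of $a$ vanishes on the image of $\varphi$. Therefore
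\[\varphi(H_t)\varphi(g)a^k=\varphi(H_t)\varphi(g')a^{k'}\quad\text{implies}\quad k=k'\text{ and }g\equiv_tg'.\]
A violation of (N2) must thus involve two different chains $s<t$. For colour $(j,1)$, it gives $g_s\equiv_tg_t$, which is impossible. For colour $(j,0)$, both chains come from moves, so $j\geq2$, $s\geq2$ and $H_t=H_{t-1}$. We obtain $g_{s-1}\equiv_{t-1}g_{t-1}$ at two states of colour $j-1$, which is also impossible.

The first two states of any block form a neat path, which gives (ii). Finally, (iii) follows from Lemma~\ref{lem:complete}, since $(T-1)\Lambda\geq2T$. \qed
\end{proof}

\subsection{A Fixed Point}

We now follow the fixed-point method of \cite{DRS}. We need the Cook--Levin construction in the local form used for succinct satisfiability problems (see \cite[Chapter 20]{Pap}).

\begin{lemma}[Cook--Levin]\label{lem:cook}
Let $U$ be a deterministic one-tape Turing machine, let $w$ be a word, and let $|w|+2\ell<2^k$. There is a CNF with $N$ variables and $N$ non-empty clauses, where $2\ell\leq N\leq4^k|U|^{O(1)}$, with the following properties. An assignment $y$ to its first $2\ell$ variables extends to a satisfying assignment if and only if $U$ accepts $wy$ within $2^k$ steps. The number $N$ and, given $j$, the $j$-th clause are computable in time polynomial in $|U|+|w|+\ell+k$.
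\end{lemma}

This is the usual tableau formula, with variables and clauses indexed by a time, a tape cell and a local pattern, and padded so that their numbers agree.

\begin{theorem}\label{thm:walkers}
Given a Turing machine $M$, one can compute a walker $W_M$ over $\{a,b,r\}$ with the following properties. If $M$ halts on the empty input, then $W_M$ is bounded. Otherwise, $W_M$ has arbitrarily long neat paths.
\end{theorem}
\begin{proof}
We identify machines with their binary codes. For a deterministic one-tape machine $U$, let $W(U,M,k)$ be the coded walker with parameters $(20k,3k)$ in which $(q,q')$ is an edge if and only if $U$ accepts
\begin{equation}\label{eq:input}
U\#M\#1^k\#qq'
\end{equation}
within $2^k$ steps. If this input is shorter than $2^k$, Lemma~\ref{lem:cook} gives a formula $\Phi(U,M,k)$ that describes the walker. Let
\[S(U,M,k)=\Sim\bigl(W(U,M,k+1),\,\Phi(U,M,k+1)\bigr).\]

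We encode a state of $S(U,M,k)$ by $20k$ bits. The code starts with a header that contains the instruction and a $3k$-bit number for the colour. Fixed-width binary fields follow for $c$, $\eta$, the index $j$, the current choice and the place in the chain. The rest is filled with zeros. We say that $(U,M,k)$ \emph{fits} if $\Phi(U,M,k+1)$ is defined and these numbers of bits suffice.

For fixed $U$, the triple fits whenever $k$ is sufficiently large and $k\geq|M|$. Indeed, the inputs then have length $O(k)$, and $N=O(4^k)$. There are $2\Lambda=O(4^k)$ colours, which is eventually below $2^{3k}$. The header, $c$, $\eta$ and the place in the chain take $3k+O(1)$ bits each. The index and the choice take $2k+O(1)$ bits each. The total is $16k+O(1)$.

Let $U_0$ be a machine that accepts an input of the form \eqref{eq:input} if and only if
\begin{itemize}
\item $M$ does not halt within $k$ steps,
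\item $(U,M,k)$ fits, and
\item $q$ and $q'$ encode states of $S(U,M,k)$, with an edge from the first to the second.
\end{itemize}
We can choose $U_0$ to run in polynomial time. From an index $j$, it finds the step, the loop iteration and the instruction by arithmetic on binary numbers. To check a choice in Step~4, it computes one clause by Lemma~\ref{lem:cook}. The remaining checks compare or increment binary fields. In particular, $U_0$ never runs $U$, and its definition is not circular.

Now take $U=U_0$, and write $W_k=W(U_0,M,k)$. There is a constant $k^*$, independent of $M$, such that for all $k\geq k_0:=|M|+k^*$ the triple $(U_0,M,k)$ fits and $U_0$ stops within $2^k$ steps on the inputs \eqref{eq:input}. For these $k$ there are two cases. If $M$ halts within $k$ steps, then $W_k$ has no edges. Otherwise, $W_k$ is $\Sim(W_{k+1},\Phi(U_0,M,k+1))$, up to renaming and additional isolated states. Let $W_M=W_{k_0}$.

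If $M$ halts, then some $W_k$ with $k\geq k_0$ has no edges and is therefore bounded. Downward induction with Lemma~\ref{lem:sim}(i) shows that $W_{k_0}$ is bounded. If $M$ does not halt, then every $W_{k_0+i}$ has a neat path of length at least $2$, by Lemma~\ref{lem:sim}(ii). Applying Lemma~\ref{lem:sim}(iii) $i$ times gives a neat path of $W_{k_0}$ of length at least $2^{i+1}$. \qed
\end{proof}

\section{Undecidability of Restricted Chase Acyclicity}\label{sec:main}

Fix a walker $W$ over $\{a,b,r\}$. We construct a TBox whose unrestricted terms spell runs of $W$.

A \emph{letter} is a pair $(q,j)$, where $q$ is a state and $j\in\{0,1,2,3\}$. We write $(q,j)\to(q,j+1)$ for $j<3$, and $(q,3)\to(q',0)$ for every edge $(q,q')$. The \emph{word} of a path replaces each state $q$ by $(q,0)(q,1)(q,2)(q,3)$.

An $x$-edge will be represented by a path with three inner nodes. Accordingly, the \emph{types} are $o$ and $x_1,x_2,x_3$ for $x\in\{a,b,r\}$. Every letter has a set of types, where $\tp(q,0)=\{o\}$ and the other sets depend on the instruction of $q$:
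\[
\begin{array}{c|ccc}
\text{instruction}&\ \tp(q,1)\ &\ \tp(q,2)\ &\ \tp(q,3)\ \\\hline
x&\{x_1\}&\{x_2\}&\{x_3\}\\
x^{-1}&\{x_3\}&\{x_2\}&\{x_1\}\\
\Close&\{r_1,r_3\}&\{r_2\}&\{r_1,r_3\}\\
\Test,\ \Skip&\{r_1\}&\{r_2\}&\{r_1\}
\end{array}
\]

\begin{definition}
The \halchiq{} TBox $\T_W$ consists of the following axioms, for all letters $\sigma,\sigma'$ and all types $\theta$.
\begin{gather}
A_\sigma\sqsubseteq\exists R.B_\sigma\qquad R^-\sqsubseteq R\label{ax:step}\\
A_\sigma\sqsubseteq L\qquad B_\sigma\sqsubseteq L\qquad A_\sigma\sqsubseteq\forall R.N_\sigma\label{ax:aux}\\
A_\sigma\sqcap N_{\sigma'}\sqsubseteq P_\theta\quad\text{if }\sigma\to\sigma'\text{ and }\theta\in\tp(\sigma)\label{ax:type}\\
L\sqsubseteq{\leq}1\,R.P_\theta\label{ax:fold}\\
A_\sigma\sqsubseteq B_{\sigma'}\quad\text{if }\sigma\not\to\sigma'\label{ax:control}\\
A_{(q,1)}\sqcap N_{(q',0)}\sqsubseteq B_{(q,2)}\quad\text{if $q$ is a $\Test$ and $q'$ is a $\Close$}\label{ax:test}\\
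L\sqsubseteq\exists Z.K\qquad Z^-\sqsubseteq Z'\qquad K\sqsubseteq\forall Z'.G\qquad G\sqsubseteq A_\sigma\label{ax:go}\\
G\sqsubseteq\forall R.G'\qquad G'\sqcap L\sqsubseteq B_\sigma\label{ax:stop}
\end{gather}
\end{definition}

Axioms \eqref{ax:type} and \eqref{ax:fold} fold the path $\I(t)$ with a delay, so that its last two nodes can remain unmerged. Axioms \eqref{ax:control} and \eqref{ax:test} forbid a next letter by making the second-to-last node a witness for it. Axioms \eqref{ax:go} offer all letters in $\V_{\T_W}$, while \eqref{ax:stop} stops the actual chase.

Let $f_\sigma$ and $f_Z$ be the function symbols of the existential axioms in \eqref{ax:step} and \eqref{ax:go}. For a word $w=\sigma_0\dots\sigma_{n-1}$, put $\tau_0=\star$, $\tau_{i+1}=f_{\sigma_i}(\tau_i)$ and $\tau_w=\tau_n$. Then
\[\I(\tau_w)=\{A_{\sigma_i}(\tau_i),\ R(\tau_i,\tau_{i+1}),\ B_{\sigma_i}(\tau_{i+1})\mid 0\leq i<n\}.\]
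We say that $\tau_i$ \emph{carries} $\sigma_i$. The word $w$ is \emph{admissible} if none of $\tau_1,\dots,\tau_n$ is restricted.

\begin{lemma}\label{lem:finite}
The set $\V_{\T_W}$ is finite if and only if the lengths of admissible words are bounded.
\end{lemma}
\begin{proof}
Call a term \emph{live} if it is $\tau_w$ for an admissible $w$. We first show by induction that $L(\tau_w)\in\V_{\T_W}$ for all live terms. This holds for $\star$. The term $f_Z(\tau_w)$ is not restricted, because $\U(\T_W,\tau_w)$ derives no $Z$-fact. Hence, $L(\tau_w)$ and \eqref{ax:go} yield $A_\sigma(\tau_w)$ for every $\sigma$. If $w\sigma$ is admissible, then $B_\sigma(\tau_{w\sigma})$ and $L(\tau_{w\sigma})$ follow.

For the converse, call the concepts $A_\sigma,B_\sigma,P_\theta,L,G$ \emph{primary}. The construction of $\V_{\T_W}$ maintains two invariants.
\begin{enumerate}
\item[(a)] All arguments of primary concepts and of $\Eq$ are live.
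\item[(b)] In a fact $Z(t,t')$ or $Z'(t',t)$, the term $t$ is live, and either $t=t'=\star$ or $t'$ starts with $f_Z$.
\end{enumerate}
Indeed, whenever the $\forall$-rule derives a primary concept for a term, that term already has one, except for $K\sqsubseteq\forall Z'.G$, where (b) applies. The $\exists$-rule is applied only to live terms, and an unrestricted $f_\sigma$-successor of a live term is live. The $\approx$-rule relates members of $P_\theta$. The $\Eq$-rule replaces a live argument by a live term. It leaves facts over $\star$ unchanged and does not remove an outermost $f_Z$.

Only the $\exists$-rule can increase the maximal depth. So if admissible words have length at most $D$, then all terms in $\V_{\T_W}$ have depth at most $D+1$. \qed
\end{proof}

\begin{lemma}\label{lem:torun}
If there is an admissible word of length at least $4T+3$, then $W$ has a run of length $T$.
\end{lemma}
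\begin{proof}
Let $w$ be such a word. If $\sigma_i\not\to\sigma_{i+1}$, then $\U(\T_W,\tau_{i+1})$ entails $R(\tau_{i+1},\tau_i)$ and, by \eqref{ax:control}, $B_{\sigma_{i+1}}(\tau_i)$. This would make $\tau_{i+2}$ restricted. Hence, $w$ contains the word of a path $q_1\dots q_T$.

Suppose that $g_s\equiv_tg_t$ for a $\Close$ $q_s$ and a later $\Test$ $q_t$. Let $w'$ be the prefix of $w$ that ends with the letter $(q_t,1)$ of time $t$, and take any model of $\U(\T_W,\tau_{w'})$ as in (R1). By \eqref{ax:aux} and \eqref{ax:type}, the element carrying a letter $\sigma$ of $w'$ other than the last lies in $L$ and in $P_\theta$ for all $\theta\in\tp(\sigma)$.

Define a graph on the elements of $L\sqcap P_o$. It has an $x$-edge from $v$ to $v'$ if there is an $R$-path $v,y_1,y_2,y_3,v'$ inside $L$ with $y_j\in P_{x_j}$ for $j=1,2,3$. This graph is folded, by \eqref{ax:fold} and the symmetry of $R$. For $i<t$, let $v_i$ be the element carrying the letter $(q_{i+1},0)$ of time $i+1$, and let $v_t=v_{t-1}$.

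The sequence $v_0,\dots,v_t$ is a trace. This is clear for moves. If $i<t$ and $q_i$ is not a move, then the elements carrying $(q_i,1)$ and $(q_i,3)$ are $P_{r_1}$-neighbours of the same element. They coincide by \eqref{ax:fold}, and therefore so do $v_{i-1}$ and $v_i$. If $q_i$ is a $\Close$, its letters also provide an $r$-loop at $v_i$.

Lemma~\ref{lem:trace} now gives $v_{s-1}=v_s=v_t=v_{t-1}$. Thus, the element carrying $(q_t,1)$ has a neighbour in $A_{(q_s,0)}$. By \eqref{ax:aux} and \eqref{ax:test}, it lies in $B_{(q_t,2)}$. It is also an $R$-successor of $\tau_{w'}$. By (R1), the term $\tau_{w'(q_t,2)}$ is restricted, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:toword}
The word of a neat path is admissible.
\end{lemma}
\begin{proof}
Let $\sigma_0\dots\sigma_{4T-1}$ be the word of the neat path $q_1\dots q_T$. The indices $4(t-1),\dots,4t-1$ \emph{belong to} time $t$. The term $\tau_1$ is not restricted, since $\I(\star)=\emptyset$. Let $1\leq n<4T$. We show that $\tau_{n+1}$ is not restricted by building a model of $\U(\T_W,\tau_n)$ as in (R2). Let $u$ be the time to which $n-2$ belongs, with $u=0$ if $n=1$.

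\smallskip\noindent\emph{The graph.}
Define an undirected graph $\Delta$ as follows. Each coset $C=H_ug$ is a node of type $o$. For $x\in\{a,b,r\}$, join $C$ to $Cx$ by a path with three new inner nodes, of types $x_1,x_2,x_3$ in this order. Whenever $Cr=C$, identify the first and third inner nodes of this $r$-path, keeping both types. Then
\begin{equation}\label{eq:local}
\text{no node of $\Delta$ has two distinct neighbours with a common type.}
\end{equation}
The word determines a walk $y_0,\dots,y_{n-1}$ in $\Delta$ such that $y_{4t}=H_ug_t$ and $y_i$ has all types in $\tp(\sigma_i)$. The nodes with two types that are needed for a $\Close$ at a time $t\leq u$ exist because $H_ug_tr=H_ug_t$. We claim that
\begin{equation}\label{eq:new}
\text{if $i<j$, $j\in\{n-2,n-1\}$ and $\sigma_i=\sigma_j$, then $y_i\neq y_j$.}
\end{equation}
Here $i$ and $j$ belong to times $s<t$ with $q_s=q_t$ and $t\geq u$. If $y_i=y_j$, then walking backwards with \eqref{eq:local} gives $g_{s-1}\equiv_ug_{t-1}$. Hence $g_s\equiv_tg_t$, contrary to (N2).

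\smallskip\noindent\emph{The model.}
The domain consists of the nodes of $\Delta$ and two new elements $v,v'$. Interpret $\tau_i$ as $y_i$ for $i\leq n-2$, $\tau_{n-1}$ as $v$, and $\tau_n$ as $v'$.

This is consistent with interpreting each $f_\sigma$ as a function. Suppose that $i<j<n$, that $\sigma_i=\sigma_j$, and that $\tau_i$ and $\tau_j$ have the same value. Then $j<n-2$, by \eqref{eq:new} and since $v$ is new. Moreover, $\tp(\sigma_{i+1})=\tp(\sigma_{j+1})$, so $y_{i+1}=y_{j+1}$ by \eqref{eq:local}. All other function values are chosen arbitrarily.

Let $R$ be the least symmetric relation, and let the $A_\sigma$ be the least sets, that satisfy the corresponding facts of $\I(\tau_n)$. Let $N_\sigma$ be the set of $R$-neighbours of members of $A_\sigma$, and let $P_\theta$ be the set of nodes of $\Delta$ with type $\theta$. Let $B_{\sigma_n}$ contain every element except $v$. Let $L$ and all other $B_\sigma$ contain every element. Finally, let $Z,Z',K,G,G'$ be empty.

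\smallskip\noindent\emph{Verification.}
The only $B$-fact that $\I(\tau_n)$ can require of $v$ concerns $B_{\sigma_{n-2}}$, and $\sigma_{n-2}\neq\sigma_n$ since their second components differ. So $\I(\tau_n)$ holds. The non-existential axioms in \eqref{ax:step}, \eqref{ax:aux}, \eqref{ax:go} and \eqref{ax:stop} hold by construction. Axioms \eqref{ax:fold} hold by \eqref{eq:local} and because $v$ and $v'$ have at most one neighbour in $\Delta$. Axioms \eqref{ax:type}, \eqref{ax:control} and \eqref{ax:test} can fail only at $v$. This element carries only $\sigma_{n-1}$, and its only neighbour that carries letters is $y_{n-2}$ (if $n\geq2$).

For \eqref{ax:type}, suppose that $y_i=y_{n-2}$ and $\sigma_{n-1}\to\sigma_i$ for some $i\leq n-2$. If $\sigma_{n-1}$ has the form $(q,3)$, then $y_i$ has type $o$ and $y_{n-2}$ does not, a contradiction. Otherwise $\sigma_{i-1}=\sigma_{n-1}$. Then $y_{i-1}=y_{n-1}$ by \eqref{eq:local}, contrary to \eqref{eq:new}.

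Axioms \eqref{ax:control} hold at $v$ because $\sigma_{n-1}\to\sigma_n$. If \eqref{ax:test} applied at $v$, then $\sigma_{n-1}=(q_u,1)$ for a $\Test$ $q_u$, and $y_{n-2}=H_ug_u$ would carry $(q_s,0)$ for a $\Close$ at a time $s<u$. This gives $g_s\equiv_ug_u$, whereas neat paths are runs.

In this model, the only $R$-successor of $\tau_n$ is $v$, which is not in $B_{\sigma_n}$. By (R2), the term $\tau_{n+1}$ is not restricted. \qed
\end{proof}

The program $\U(\T_W,\tau_w)$ does not contain the $Z$-successors of the terms in $\I(\tau_w)$. In an actual chase these successors are present, and they block further growth.

\begin{lemma}\label{lem:chase}
For every ABox, the restricted chase of $\T_W$ terminates and contains only terms of depth at most two, none of which is $1$-cyclic.
\end{lemma}
\begin{proof}
For a constant $c$, call $f_\sigma(c)$ an \emph{$R$-term}, and call $f_Z(c)$ and $f_Z(f_\sigma(c))$ \emph{$Z$-terms}. Every stage of the chase has the following properties.
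\begin{enumerate}
\item[(a)] Every argument of a fact is a constant, an $R$-term or a $Z$-term.
\item[(b)] $Z$-terms occur only in $K$, in $\top$, as second arguments of $Z$ and as first arguments of $Z'$.
\item[(c)] If an $R$-term $t$ is an argument of a fact, then there are facts $R(s,t)$ and $A_\sigma(s)$ for some $s$ and $\sigma$. If $t$ itself lies in some $A_{\sigma'}$, then it lies in $G$.
\end{enumerate}
The axioms other than existential axioms and number restrictions preserve these properties, since $A_{\sigma'}$ is derived only from $G$. Number restrictions equate only constants and $R$-terms. Under the resulting replacement, constants go to constants, $R$-terms go to constants or $R$-terms, and $Z$-terms go to $Z$-terms. So replacement preserves the properties too.

When existential axioms are applied, all other axioms hold. Let $t$ be an $R$-term in some $A_{\sigma'}$, and take $s$ as in (c). Then $R(t,s)$, $G(t)$ and $L(s)$ hold, so \eqref{ax:stop} puts $s$ into $B_{\sigma'}$. Hence, the existential axioms in \eqref{ax:step} are applied only to constants. By (b), the one in \eqref{ax:go} is applied only to constants and $R$-terms. This preserves (a)--(c).

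An existential axiom that is satisfied at a term stays satisfied at its representatives. So only finitely many $R$-terms, and then finitely many $Z$-terms, are ever introduced, and the chase terminates. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Given a Turing machine $M$, one can compute a \halchiq{} TBox $\T$ such that
\begin{enumerate}
\item[(i)] $\T$ is \RCA{n} for some $n$ if and only if $M$ halts on the empty input, and
\item[(ii)] for every ABox, the restricted chase of $\T$ terminates, and its terms have depth at most two and are not $1$-cyclic.
\end{enumerate}
Consequently, deciding whether a TBox is \RCA{n} for some $n$ is $\Sigma^0_1$-complete, both for \halchiq{} and for \hsriq{}.
\end{theorem}
\begin{proof}
Let $\T=\T_{W_M}$, with $W_M$ as in Theorem~\ref{thm:walkers}. If $M$ halts, then $W_M$ is bounded, so $\V_\T$ is finite by Lemmas~\ref{lem:torun} and~\ref{lem:finite}. Otherwise, $W_M$ has arbitrarily long neat paths, so $\V_\T$ is infinite by Lemmas~\ref{lem:toword} and~\ref{lem:finite}. Claim (ii) is Lemma~\ref{lem:chase}. The problem is in $\Sigma^0_1$ because one can test $n=1,2,\dots$ in turn. \qed
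\end{proof}

\begin{corollary}
For every computable function $F$ on the positive integers, there is a \halchiq{} TBox $\T$ that satisfies Theorem~\ref{thm:main}(ii) and is \RCA{n} for some $n$, but is not \RCA{F(|\T|)}.
\end{corollary}
\begin{proof}
Otherwise, testing \RCA{F(|\T|)} on the TBoxes of Theorem~\ref{thm:main} would decide the halting problem. \qed
\end{proof}

Finally, a routine application of Rabin's theorem shows that the number restrictions in our construction cannot be avoided.

\begin{proposition}\label{prop:sri}
For \hsriq{} TBoxes without number restrictions, it is decidable whether a TBox is \RCA{n} for some $n$.
\end{proposition}
\begin{proof}
The terms over $\star$ form a complete finitely branching tree. The role facts of $\V_\T$ are obtained by closing the loops at $\star$, and the tree edges introduced by the $\exists$-rule, under the role inclusions. By regularity, one can compute for each role $R$ a finite automaton such that $R(s,t)$ is in this closure exactly when some path from $s$ to $t$ has an accepted label \cite{HKS}. This condition is expressible in monadic second-order logic (MSO), given the set of introduced terms. The same holds for the role facts derived from $\I(s)$.

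The concept extensions in the chase of $\U(\T,s)$ are thus the least sets that satisfy MSO-expressible closure conditions. So the set of restricted terms is MSO-definable. In the same way, the concept extensions and the set of terms of $\V_\T$ are MSO-definable. Finiteness of a set of nodes is expressible in MSO over this tree, and its MSO theory is decidable \cite{Rab}. \qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Every level of restricted chase acyclicity is decidable, but the union of the levels is not, already for \halchiq{}. The parameter therefore cannot be removed by computing a sufficiently large value from the TBox. Any decidable notion that subsumes all \RCA{n} must also accept TBoxes for which $\V_\T$ is infinite.

Our TBoxes are large and artificial, so the result does not conflict with the observation in \cite{CFH} that small parameters suffice in practice. The construction uses qualified number restrictions on a symmetric role. We leave open whether it can be carried out with functional roles alone.

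\end{document}
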